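# Sharp Rates for Anytime-Feasible Distributed Convex Optimization with Local Coupling Constraints

Claude

*Autonomous unpublished manuscript*

*Abstract*— **This paper determines how fast a network of arbitrary size can solve a separable convex program whose coupling inequalities must hold exactly whenever the agents stop. Each constraint involves a clique of a graph of maximum degree $\Delta$. Decision sets and cost ranges have unit size, and the initial state satisfies the inequalities with margin $\sigma$. For $\Delta\ge4$ and $\sigma\le1/4$, the minimax suboptimality per agent after $t$ communication rounds is $\Theta(\min\{1,\ln\Delta/(\sigma^2t)\})$, with absolute constants. For strongly convex costs it is $t^{-\alpha}$, up to logarithmic factors and constants depending on $\Delta$ and $\sigma$, where $\alpha=\ln(\Delta-1)/\ln\big((\Delta-1)\frac{1-\sigma}{1+\sigma}\big)\in(1,2)$. The lower bounds hold for randomized algorithms with unlimited messages and computation. The convex rate is attained by a saddle-point algorithm that solves local subproblems exactly and needs no global parameter.**

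## I. Introduction

When coupling constraints describe physical limits, a coordination algorithm should respect them throughout its execution. When the network is large, its performance should not degrade as agents are added. Niederländer and Cortés [1] pursue both goals for nonsmooth separable convex programs, using projected saddle-point dynamics that avoid a global penalty parameter. They leave the convergence rate open.

Their projection onto the tangent cone can itself require global information. If the constraints $x_1\le\dots\le x_n$ are all active, the projection of $(1,0,\dots,0)$ is $(1/n,\dots,1/n)$. We therefore measure time in rounds of communication between neighbors, and ask for the best rate that any algorithm can guarantee, uniformly in the size of the network.

*Literature Review.* The sequel [2] to [1] proves exponential convergence for problems with only equality constraints, under curvature and smoothness assumptions. Anytime-feasible algorithms appear in [3]–[6]. These allow constraints that extend beyond cliques, but the rates in [4], [6] concern linear constraints and rest on rank conditions. Without exact feasibility, strong convexity yields $O(1/t^2)$ rates [7]. Under uniform regularity conditions, the influence of data on the solution decays exponentially with distance [8]. In distributed computing, packing and covering linear programs admit size-independent approximation schemes [9], whereas max-min linear programs do not [10]. We know of no published matching bounds for the class considered in [1].

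Several of our tools have precedents. Restoring feasibility by mixing with a Slater point is classical [11], and agent-dependent rescaling is used in [10]. Our iteration combines exponential multipliers [12], in hyperbolic form [13], with the idea behind Sherman's area-convex regularizer [14]. The lower bounds use indistinguishability on locally tree-like graphs [9], [10], applied to a fractional analogue of sinkless orientation [15].

*Statement of Contributions.* We consider normalized programs with clique-supported inequalities, degree bound $\Delta\ge4$ and initial margin $\sigma\le1/4$.

For convex costs, we prove that $\Theta(\ln\Delta/(\sigma^2\varepsilon))$ rounds are necessary and sufficient to find an exactly feasible point with small suboptimality $\varepsilon$ per agent (Theorem 6.2). The bound is tight in all three parameters.

For strongly convex costs, we identify the exact exponent $\alpha$ of the optimal rate (Theorem 6.3). It tends to $1$ as $\sigma\to0$. In particular, neither exponential convergence nor the rate $1/t^2$ can hold uniformly in the network size, even for Euclidean projection onto a polytope. The same exponent governs the penalty parameter of [1], whose worst-case size is $n^{1/\alpha}$ up to logarithmic factors (Proposition 4.3).

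The algorithm for convex costs also handles equality constraints, which it satisfies asymptotically. It converges to a single optimizer whenever Lagrange multipliers exist (Theorem 5.2).

## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_\infty=\max_i\|x_i\|$ for block vectors, and $[u]^+=\max\{0,u\}$. In an undirected graph, $\mathcal N_i$ consists of $i$ and its neighbors, and $\operatorname{dist}$ is the graph distance. The function $\psi(u)=(1-u)/(1+u)$ is decreasing on $[0,1)$ and satisfies $\psi(u)\le e^{-2u}$.

The function $\phi(s)=\cosh\|s\|$ is smooth, with
$$\|\nabla\phi\|\le\phi,\qquad 0\preceq\nabla^2\phi\preceq\phi I. \tag{1}$$
Hence $\phi(s')\le e^{\|s'-s\|}\phi(s)$. We also use
$$u^p\le p^p(\cosh u-1),\qquad u\ge0,\ p\ge2. \tag{2}$$
For $u\le p$, this follows from $u^p\le p^{p-2}u^2$ and $u^2\le2(\cosh u-1)$. For $u>p$, it follows from $u^p\le(p/e)^pe^u$ and $e^u\le4(\cosh u-1)$.

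The letters $c,C$ denote positive absolute constants, and $c_*,C_*$ denote positive constants that depend only on $\Delta$ and $\sigma$. Their values may change between occurrences.

## III. Problem Statement

Consider $n$ agents on an undirected graph of maximum degree at most $\Delta$. Agent $i$ chooses $x_i$ in a compact convex subset $X_i$ of a Euclidean space, at a continuous convex cost $f_i(x_i)$. With $X=\prod_iX_i$, the network solves
$$f^*=\min_{x\in X}\Big\{f(x)=\sum_{i=1}^nf_i(x_i)\ \Big|\ h(x)=0,\ g(x)\preceq0\Big\}, \tag{3}$$
which we assume feasible. Each $g_k$ is finite and convex, and each $h_\ell$ is affine. As in [1], each constraint depends only on the agents of a nonempty clique, who are said to be *involved* in it. We denote the clique of $g_k$ by $\mathcal U_k$. The viability set is $G=\{x\in X\mid g(x)\preceq0\}$. We place the origin at the initial state and assume the following.

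(A1) Each $X_i$ contains $0$ and lies in the unit ball. Each $f_i$ varies by at most $1$ on $X_i$. Each $h_\ell$ is $1$-Lipschitz for $\|\cdot\|_\infty$.

(A2) We have $g(0)\prec0$. Each agent $i$ knows a margin $\sigma_i\in(0,1]$ such that all inequalities involving $i$ hold whenever $\|x\|_\infty\le\sigma_i$.

Assumption (A1) fixes units. A margin can be computed locally, for instance from the slacks and Lipschitz constants of the constraints. Throughout, $\sigma>0$ is a lower bound on all $\sigma_i$.

We use the communication model of [16]. Agent $i$ initially knows its own identifier and those of its neighbors, the data $X_i,f_i,\sigma_i$, and the constraints involving it. A *$t$-round algorithm* is any rule that computes $x_i$ from the initial data of the agents within distance $t$ of $i$. It may also use $n$, $\Delta$, $\sigma$ and shared random bits. It is *viable* on a class of programs if its output lies in $G$ almost surely for every program in the class.

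Let $\mathcal C(\Delta,\sigma)$ be the class of programs as above, of any size, with no equality constraints. The minimax suboptimality per agent is
$$\mathcal R(t)=\inf_{\text{viable $t$-round algorithms}}\ \sup_{\mathcal C(\Delta,\sigma)}\ \frac{\mathbb E f(x)-f^*}{n}.$$
Define $\mathcal R_{\rm sc}(t)$ likewise for the subclass in which every $f_i-\frac12\|\cdot\|^2$ is convex. For $\Delta\ge4$ and $\sigma\le1/4$, set
$$b=\Delta-1,\quad \rho_*=\psi(\sigma),\quad \alpha=\frac{\ln b}{\ln(b\rho_*)},\quad p_*=\frac{\alpha}{\alpha-1}=\frac{\ln b}{\ln(1/\rho_*)}. \tag{4}$$
Since $b\rho_*^2\ge27/25$, we have $p_*>2$ and $1<\alpha<2$.

## IV. Local Restoration of Feasibility

This section constructs a filter that turns a nearly feasible point into a point of $G$. Each agent retreats toward the initial state, by an amount that varies slowly over the graph.

Let $Z_i$ be the set of vectors $z_i=(z_{ij})_{j\in\mathcal N_i}$ with $\|z_{ij}\|\le1$ that satisfy all constraints involving $i$. This set is nonempty, compact and convex. The filter takes $\xi\in X$, local copies $z_i\in Z_i$, and a parameter $\gamma\in(0,1)$. It sets
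$$\delta_i=\max_{j\in\mathcal N_i}\|\xi_j-z_{ij}\|,\qquad a_i=\min\Big\{2,\frac{2\delta_i}{(1-\gamma)\sigma_i}\Big\},$$
and iterates
$$\theta_i^0=2,\qquad\theta_i^{m+1}=\max\Big\{a_i,\ \max_{j\in\mathcal N_i}\psi(\gamma\sigma_j)\theta_j^m\Big\}. \tag{5}$$
After $\tau\ge1$ rounds it outputs $x_i=[1-\theta_i]^+\xi_i$, where $\theta_i=\theta_i^\tau$. Write
$$\rho=\psi(\gamma\sigma),\qquad K_p=\max_j\sum_i\rho^{p\operatorname{dist}(i,j)}.$$

**Lemma 4.1** (Viability filter). *The output satisfies $x\in G$ and $f(x)\le f(\xi)+\sum_i\theta_i$. For all $p\ge1$ and $\Lambda>0$,*
$$\sum_i\theta_i\le2n\rho^\tau+\frac2{1-\gamma}\Big(\frac{n\Lambda}\sigma+\frac{K_p}{\Lambda^{p-1}}\sum_j\frac{\delta_j^p}{\sigma_j}\Big). \tag{6}$$

*Proof.* The update (5) preserves order and $\theta^1\le\theta^0$, so the iterates are nonincreasing. Consequently,
$$\theta_i\ge a_i,\qquad \theta_j\ge\psi(\gamma\sigma_i)\theta_i>0\quad\text{for } j\in\mathcal N_i. \tag{7}$$
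Fix $k$, choose $i\in\mathcal U_k$ with the largest $\theta_i$, and put $\vartheta=\theta_i/(1+\gamma\sigma_i)$. By (7), $|\theta_j-\vartheta|\le\gamma\sigma_i\vartheta$ for all $j\in\mathcal U_k$.

If $\vartheta\ge1$, then $\|x_j\|\le\sigma_i$ on $\mathcal U_k$, so $g_k(x)\le0$ by (A2). If $\vartheta<1$, then $a_i\le\theta_i<2$, which gives $\delta_i\le(1-\gamma)\sigma_i\vartheta$. Therefore
$$\|x_j-(1-\vartheta)z_{ij}\|\le|\theta_j-\vartheta|+\delta_i\le\sigma_i\vartheta,\qquad j\in\mathcal U_k.$$
On $\mathcal U_k$, the point $x$ is thus a convex combination of $z_i$ and a point of norm at most $\sigma_i$. Both satisfy $g_k\le0$, so $x$ does too. Membership in $X$ and the cost bound follow from convexity and (A1).

Induction in (5) gives $\theta_i\le2\rho^\tau+\max_j\rho^{\operatorname{dist}(i,j)}a_j$. Apply $u\le\Lambda+\Lambda^{1-p}u^p$ to $u=\rho^{\operatorname{dist}(i,j)}\delta_j$. Bounding the maximum of the $p$th-power terms by their sum, and summing over $i$, yields (6). ∎

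**Lemma 4.2** (Growth sums).

*(i) Let $V$ be the largest number of agents in a ball of radius $\lceil1/\sigma\rceil$. If $\gamma=1/2$ and $p\ge5+\ln V$, then $K_p\le2V$.*

*(ii) Let $\Delta\ge4$, $\sigma\le1/4$ and $\gamma=1-\epsilon$ with $0<\epsilon\le1/2$. Then $K_p\le2/\epsilon$ for some $p\in[p_*,p_*+C_*\epsilon]$ that depends only on $\Delta,\sigma,\epsilon$.*

*Proof.* In (i), $\rho\le e^{-\sigma}$, and a ball of radius $(m+1)/\sigma$ contains at most $V^{m+1}$ agents. Hence $K_p\le\sum_{m\ge0}V^{m+1}e^{-pm}\le2V$.

In (ii), take $p=(\ln b+\epsilon)/\ln(1/\rho)$. This is a smooth increasing function of $\epsilon\in[0,1/2]$, equal to $p_*$ at $0$. Since $b\rho^p=e^{-\epsilon}$, we get $K_p\le1+(\Delta/b)\sum_{d\ge1}e^{-\epsilon d}\le2/\epsilon$. ∎

These lemmas determine the size of the penalty parameter discussed in [1, Remark 4.2].

**Proposition 4.3** (Exact penalty parameter). *Let $\Delta\ge4$ and $\sigma\le1/4$. For a program in $\mathcal C(\Delta,\sigma)$ scaled so that $g_k(0)\le-1$ for all $k$, let $\kappa^*$ be the least $\kappa\ge0$ such that $f+\kappa\sum_k[g_k]^+\ge f^*$ on $X$. Then $\kappa^*\le C_*n^{1/\alpha}(2+\ln n)^2$. There are arbitrarily large programs with $\kappa^*\ge n^{1/\alpha}/3$.*

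*Proof.* Let $\xi\in X$ have $v=\sum_k[g_k(\xi)]^+>0$, and let $v_i$ be the largest violation involving $i$. By convexity, $z_{ij}=\xi_j/(1+v_i)$ defines a point of $Z_i$. Hence $\sum_i\delta_i\le\sum_iv_i\le(\Delta+1)v$. Apply Lemma 4.2(ii) with $\epsilon=1/(2+\ln n)$, take $\Lambda=(\Delta+1)vn^{-1/p}$ in (6), and let $\tau\to\infty$. This gives
$$f^*\le f(\xi)+C_*\epsilon^{-2}n^{1-1/p}v.$$
The upper bound follows because $1-1/p\le1/\alpha+C_*\epsilon$.

For the lower bound, take a complete $b$-ary tree of depth $H$, with states in $[0,1]$, initial states $1$, and cost $\sum_ix_i$. Impose $1-2x_{\rm root}\le0$ and suitably scaled constraints $\rho_*x_{\rm parent}\le x_{\rm child}$. The initial state has margin $\sigma$, and $f^*\ge(b\rho_*)^H/2\ge n^{1/\alpha}/3$. The point with all states $0$ has cost $0$ and total violation $1$. ∎

On these trees every multiplier $\nu^*$ has $\|\nu^*\|^2/n\ge n^{2/\alpha-1}/9\to\infty$. Bounds based on the quadratic Lyapunov function of [1] therefore deteriorate with $n$. We next replace it with a hyperbolic one.

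## V. Distributed Optimization

### *A. Saddle-Point Iteration*

We minimize $f(\xi)$ over $\mathcal D=X\times\prod_iZ_i$ subject to $\xi_j=z_{ij}$ for each *link* $ij$, meaning each ordered pair with $j\in\mathcal N_i$. Set $w_i=1/(\sigma_i|\mathcal N_i|)$ and $\eta=1/10$. Fix a gain $\lambda>0$ and a starting point $x^0\in X$.

At iteration $m$, link $ij$ carries the following variables, whose subscripts we often omit:
$$\begin{aligned}q^m&=(\xi_j^m,z_{ij}^m),& r^m&=\xi_j^m-z_{ij}^m,& s^m&=s^{m-1}+\eta r^m,\\ \omega^m&=\phi(s^m),& \beta^m&=2-\tfrac12\|q^m\|^2,& y^m&=\tfrac14\omega^{m-1}r^m+\eta\beta^m\nabla\phi(s^m).\end{aligned}$$
Initially $q^0=(x_j^0,x_j^0)$ and $s^{-1}=s^0=0$. The agents update
$$\xi_j^{m+1}=\operatorname*{argmin}_{\xi_j\in X_j}\ f_j(\xi_j)+\lambda\sum_{i\in\mathcal N_j}w_i\Big(\frac{\omega_{ij}^m}2\|\xi_j\|^2+\langle y_{ij}^m-\omega_{ij}^{m-1}\xi_j^m,\xi_j\rangle\Big), \tag{8a}$$
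$$z_i^{m+1}=\operatorname*{argmin}_{z_i\in Z_i}\ \sum_{j\in\mathcal N_i}\Big(\frac{\omega_{ij}^m}2\|z_{ij}\|^2-\langle y_{ij}^m+\omega_{ij}^{m-1}z_{ij}^m,z_{ij}\rangle\Big). \tag{8b}$$
These are a local proximal step and a local weighted projection. Both endpoints of a link maintain its variables. After one initial exchange, each iteration takes one round.

Adding the optimality conditions of (8) gives, for every $(\xi,z)\in\mathcal D$ with link variables $q,r$,
$$f(\xi^{m+1})-f(\xi)+\lambda\sum_{ij}w_i\Big(\langle\omega^mq^{m+1}-\omega^{m-1}q^m,q^{m+1}-q\rangle+\langle y^m,r^{m+1}-r\rangle\Big)\le0. \tag{9}$$

Given a feasible point $x^\circ$ of (3), put $q^\circ=(x_j^\circ,x_j^\circ)$ and $\beta^\circ=2-\frac12\|q^\circ\|^2$ on link $ij$. Define the link energy and the total dissipation by
$$E^m=\beta^\circ(\omega^m-1)+\tfrac12\omega^{m-1}\|q^m-q^\circ\|^2+(\beta^m-\beta^\circ)(\omega^m-\omega^{m-1}),$$
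$$\Gamma^m=\tfrac1{100}\sum_{ij}w_i\big(\|q^{m+1}-q^m\|^2+\|r^{m+1}\|^2\big).$$

**Lemma 5.1** (Energy estimate). *For all $m\ge0$,*
$$E^m\ge\beta^\circ(\omega^m-1)+\tfrac15\|q^m-q^\circ\|^2, \tag{10}$$
$$f(\xi^{m+1})-f(x^\circ)+\lambda\sum_{ij}w_i(E^{m+1}-E^m)+\lambda\Gamma^m\le0. \tag{11}$$

*Proof.* We always have $\|q\|\le\sqrt2$, $\|r\|\le2$ and $1\le\beta\le2$. Moreover, $r$ and $\beta$ are $\sqrt2$-Lipschitz functions of $q$. On the polygonal path through $s^{m-1},s^m,s^{m+1}$, (1) gives $\phi\le e^{4\eta}\omega^{m-1}\le\frac32\omega^{m-1}$.

Since $\|r^m\|\le\sqrt2\|q^m-q^\circ\|$, the last term of $E^m$ is at most $0.3\,\omega^{m-1}\|q^m-q^\circ\|^2$ in absolute value. This proves (10).

Set $A=\|q^{m+1}-q^m\|$, $B^2=\|r^m\|^2+\|r^{m+1}\|^2$, and
$$\tilde E^m=\omega^{m-1}\big(2+\tfrac12\|q^m\|^2-\langle q^m,q^\circ\rangle\big).$$
Then $E^m=\tilde E^m+\beta^m(\omega^m-\omega^{m-1})-\beta^\circ$. Expanding squares gives
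$$\langle\omega^mq^{m+1}-\omega^{m-1}q^m,q^{m+1}-q^\circ\rangle=\tilde E^{m+1}-\tilde E^m+\tfrac12\omega^{m-1}A^2-\beta^{m+1}(\omega^m-\omega^{m-1}).$$
For $q=q^\circ$ and $r=0$, the summand in parentheses in (9) therefore equals $E^{m+1}-E^m$ plus
$$\begin{aligned}&\tfrac12\omega^{m-1}A^2+\tfrac14\omega^{m-1}\langle r^m,r^{m+1}\rangle+(\beta^m-\beta^{m+1})(\omega^{m+1}-\omega^{m-1})\\&\qquad-\beta^m\big(\omega^{m+1}-\omega^m-\eta\langle\nabla\phi(s^m),r^{m+1}\rangle\big).\end{aligned}$$
We have $\langle r^m,r^{m+1}\rangle\ge\frac12B^2-A^2$. By (1), the third term is at least $-0.3\,\omega^{m-1}AB$. By (1) and Taylor's theorem, the fourth is at least $-0.015\,\omega^{m-1}B^2$. The whole expression is thus at least
$$\omega^{m-1}\big(0.25A^2-0.3AB+0.11B^2\big)\ge0.01(A^2+B^2),$$
which proves (11). ∎

Let $(\hat\xi,\hat z)\in\mathcal D$ be the average of iterates $1,\dots,\tau$, and let $P=\sum_{ij}w_i(\omega_{ij}^\tau-1)$. Take $x^\circ$ to be an optimizer $x^*$, so that $E^0=\|x_j^0-x_j^*\|^2$. Summing (11), and using (10) and convexity, gives
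$$\tau\big(f(\hat\xi)-f^*\big)+\lambda P+\lambda\sum_{m<\tau}\Gamma^m\le\lambda\sum_{ij}w_i\|x_j^0-x_j^*\|^2. \tag{12}$$

Now apply $\tau$ rounds of the filter to $(\hat\xi,\hat z)$. Since $\hat\xi_j-\hat z_{ij}=10s_{ij}^\tau/\tau$, inequality (2) gives $\sum_i\delta_i^p/\sigma_i\le(10p/\tau)^p(\Delta+1)P$. Replacing $\Lambda$ by $10\Lambda/\tau$ in (6), we obtain, for all $p\ge2$ and $\Lambda>0$,
$$\tau\sum_i\theta_i\le2n\tau\rho^\tau+\frac{20}{1-\gamma}\Big(\frac{n\Lambda}\sigma+\frac{(\Delta+1)K_pp^p}{\Lambda^{p-1}}P\Big). \tag{13}$$
The term $P$ in (12) will pay for the term $P$ in (13).

### *B. Convex Costs*

The agents run (8) with $x^0=0$ and $\lambda=1$. Whenever the iteration count $\tau$ is a power of two, they start $\tau$ rounds of the filter on the current averages, with $\gamma=1/2$, while (8) continues. The result is available after round $2\tau+1$. The network state $x(t)$ is the latest filter output, with $x(t)=0$ for $t\le2$. For $t\ge3$, it comes from some $\tau\ge t/4$.

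This algorithm is deterministic and uses none of $n$, $\Delta$ or $\sigma$.

**Theorem 5.2** (Viability, rate and point-wise convergence). *Assume (A1)–(A2), and let $V$ be as in Lemma 4.2. Then $x(t)\in G$ for all $t$, and the following hold.*

*(i) For all $t\ge1$, $\ \dfrac{f(x(t))-f^*}n\le\dfrac{C\ln(eV)}{\sigma t}$.*

*(ii) Let $H_i(x)$ be the largest $|h_\ell(x)|$ over the equalities involving $i$, or $0$ if there are none. For all $t\ge1$, $\ \dfrac1n\sum_iH_i(x(t))\le\dfrac{C\ln(eVt)}{\sigma t}$.*

*(iii) Suppose that $f+\langle\mu,h\rangle+\langle\nu,g\rangle\ge f^*$ on $X$ for some $\mu$ and $\nu\succeq0$. Then $x(t)$ converges to an optimizer of (3).*

By (A2), the hypothesis of (iii) is automatic when there are no equality constraints.

*Proof.* Viability follows from Lemma 4.1. For $t\le2$, (i) and (ii) follow from (A1). In (13) we may take $\Delta$ to be the actual maximum degree, so $\Delta+1\le V$. For $p\ge5+\ln V$ and $\Lambda=e^4p$, Lemma 4.2(i) bounds the coefficient of $P$ by
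$$80\,pV^2e^{4-4p}\le40e^{-p-6}\le e^{-p}.$$
Also $2\tau\rho^\tau\le1/\sigma$. Hence
$$\tau\sum_i\theta_i\le Cnp/\sigma+e^{-p}P. \tag{14}$$
The right-hand side of (12) is at most $n/\sigma$. Adding (12) and (14) with $p=5+\ln V$, and using Lemma 4.1, proves (i).

For (ii), note that $f(\hat\xi)-f^*\ge-n$, so (12) gives $P\le2\tau n/\sigma$. Taking $p=5+\ln(V\tau)$ in (14) gives $\sum_i\theta_i\le Cn\ln(eV\tau)/(\sigma\tau)$. Since $\hat z_i\in Z_i$, (A1) and (7) imply
$$H_i(x)\le\delta_i+\max_{j\in\mathcal N_i}\theta_j\le4\theta_i,$$
which proves (ii).

For (iii), each constraint is Lipschitz on bounded sets and is satisfied by some $\hat z_i$. The multiplier inequality thus gives $\tau(f(\hat\xi)-f^*)\ge-K\sum_{ij}\|s_{ij}^\tau\|$, with $K$ independent of $\tau$. Since $\phi$ is superlinear, (12) shows that $s^m$ is bounded and $\sum_m\Gamma^m<\infty$. In particular, $r^m\to0$ and $q^{m+1}-q^m\to0$.

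Choose a subsequence along which $(\xi^m,s^m)\to(x^\circ,s^\circ)$. Then $x^\circ$ is feasible, and along this subsequence $y^m\to y^\circ=\eta\beta^\circ\nabla\phi(s^\circ)$. Passing to the limit in (9) gives
$$f(x^\circ)\le f(\xi)+\sum_{ij}w_i\langle y_{ij}^\circ,\xi_j-z_{ij}\rangle\quad\text{on }\mathcal D.$$
Hence $x^\circ$ is optimal. Together with (11), this inequality also shows that
$$W^m=\sum_{ij}w_i\Big(E^m-\beta^\circ\big(\phi(s^\circ)-1+\langle\nabla\phi(s^\circ),s^m-s^\circ\rangle\big)\Big)$$
is nonincreasing. It tends to $0$ along the subsequence, and so $W^m\to0$. By (10) and convexity of $\phi$, we have $W^m\ge\frac15\sum_{ij}w_i\|q^m-q^\circ\|^2$. Thus $\xi^m\to x^\circ$. As $\tau\to\infty$, it follows that $\hat\xi\to x^\circ$, $\delta_i\to0$ and $\theta_i\to0$. Therefore $x(t)\to x^\circ$. ∎

*Remark* 5.3 (Role of the topology). In general $\ln V\le(2/\sigma)\ln(\Delta+1)$. On a $d$-dimensional grid, (i) improves to $O(d\ln(2/\sigma)/(\sigma t))$. Since $G$ is convex, linear interpolation of the states $x(t)$ gives a continuous viable trajectory. •

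### *C. Strongly Convex Costs*

Here the agents know $\Delta$ and $\sigma$, and work in successive phases with $\tau=1,2,4,\dots$. Each phase runs $\tau$ iterations of (8), starting from the current network state, with
$$\lambda=\frac{\sigma\tau}{16(\Delta+1)}.$$
It then runs $\tau$ rounds of the filter with $\gamma=1-\epsilon$, where $\epsilon=1/(2+\ln\tau)$. The output becomes the new network state.

**Theorem 5.4** (Rate under strong convexity). *Let $\Delta\ge4$ and $\sigma\le1/4$. For every program in $\mathcal C(\Delta,\sigma)$ with all $f_i-\frac12\|\cdot\|^2$ convex, and all $t\ge1$, we have $x(t)\in G$ and*
$$\frac{f(x(t))-f^*}n\le C_*t^{-\alpha}(2+\ln t)^3.$$

*Proof.* Each phase starts at a feasible point $x^0$, so $\|x^0-x^*\|^2\le2(f(x^0)-f^*)$. Since $\sum_{i\in\mathcal N_j}w_i\le(\Delta+1)/\sigma$, the right-hand side of (12) is at most $\frac\tau8(f(x^0)-f^*)$.

Take $p$ from Lemma 4.2(ii), and choose $\Lambda$ so that the coefficient of $P$ in (13) equals $\lambda$. Then $\Lambda^{p-1}\le C_*/(\epsilon^2\tau)$. Because $p>2$, $1/(p-1)\ge\alpha-1-C_*\epsilon$ and $\tau^\epsilon\le e$, we get $\Lambda\le C_*\epsilon^{-2}\tau^{1-\alpha}$. Add (12) and (13), and use $\rho\le e^{-\sigma}$. The output $x$ of the phase satisfies
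$$\frac{f(x)-f^*}n\le\frac18\cdot\frac{f(x^0)-f^*}n+C_*\tau^{-\alpha}(2+\ln\tau)^3.$$
Since $2^\alpha/8<1/2$, induction over the phases bounds the left-hand side by $C_*\tau^{-\alpha}(2+\ln\tau)^3$. A phase takes at most $3\tau$ rounds. For $t\ge3$, the last completed phase therefore has $t/12\le\tau\le t$. For $t\le2$, the claim follows from (A1). ∎

## VI. Fundamental Limits

Throughout this section, $\Delta\ge4$ and $\sigma\le1/4$. We build a flow problem whose optimal flow loses nothing, but in which nearby information does not reveal the right direction. A viable algorithm must then shed flow, and auxiliary trees make shedding expensive. All states are scalar, and all constraints are linear and involve at most three agents.

### *A. A Random Family of Programs*

Fix positive integers $H,J,M$ and $L\ge1/\sigma$. Let $F$ be the complete $b$-ary tree of depth $H$, with one extra vertex, the *stem*, attached to its root. It has at most $2b^H$ vertices. Its *ports* will be either its $D=b^H$ deepest leaves, or the stem alone, in which case $D=1$.

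*Cables.* A cable consists of $D$ *wires*, one for each port, and $L$ copies $F_1,\dots,F_L$ of $F$. Wire $w$ has agents with states $x_{w,0},\dots,x_{w,L}\in[-\frac12,\frac12]$. Each vertex $a$ of each $F_j$ is an agent with state $\zeta_a\in[0,1]$. Let $\zeta_{w,j}$ be the state at port $w$ of $F_j$. The constraints are
$$\rho_*\zeta_a\le\zeta_{a'}\quad\text{for all adjacent }a,a'\text{ in }F_j,\qquad x_{w,j-1}-x_{w,j}\le4\sigma\zeta_{w,j}. \tag{15}$$
The two *ends* of wire $w$ are its agents $0$ and $L$. Their *intakes* are $x_{w,0}$ and $-x_{w,L}$. The *loss* $\ell_w$ of the wire is the sum of its intakes. At any feasible point,
$$\ell_w\le\min\Big\{1,\ 4\sigma\sum_{j=1}^L\zeta_{w,j}\Big\}. \tag{16}$$

*Junctions.* Let $T$ be the rooted tree with all leaves at depth $J+1$ and all other vertices of degree three. It has $N=3(2^{J+1}-1)$ edges. Take a forest of $M$ copies of $T$, with $M$ divisible by $D$, and take $MN/D$ cables. Fix the identifiers of all agents.

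Choose uniformly at random a bijection $\Phi$ from the half-edges $(u,e)$ of the forest to the wire ends, subject to the two halves of each edge going to the two ends of one wire. At each non-leaf vertex $u$, require that the intakes of the three ends $\Phi(u,e)$ sum to at least $1/2$. Two agents communicate if they share a constraint. The maximum degree is at most $\Delta$.

*Initial state.* Start from $x_{w,j}=\frac12-j/L$ and $\zeta=1$. This point is strictly feasible and has margin $\sigma$, because
$$\rho_*(1+\sigma)=1-\sigma,\qquad 1/L+2\sigma\le4\sigma(1-\sigma),\qquad \tfrac32-3\sigma\ge\tfrac12.$$
We give every agent $\sigma_i=\sigma$. After translating this point to the origin, the decision sets satisfy (A1).

There is also a feasible point with $\zeta=0$. Keep the state constant along each wire, with intake $\frac12$ at the parent's end and $-\frac12$ at the child's end.

**Lemma 6.1** (Forced loss). *Suppose $JL>t$, the costs do not depend on $\Phi$, and $M$ is large enough in terms of $J,D,t$. For every viable $t$-round algorithm, each copy of $T$ has an edge at its root whose wire has expected loss at least $1/4$.*

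*Proof.* Fix a copy of $T$ with root $o$. Form a bipartite multigraph $Q$ whose nodes are the forest vertices and the cables. Each end $\Phi(u,e)$ is an edge of $Q$, joining $u$ to the cable that contains this end. Call $\Phi$ *good* if the ball of radius $t+2J+2$ about $o$ in $Q$ is acyclic.

Explore outward from this copy of $T$. For each edge of each copy met, reveal its cable and the other forest edges assigned to that cable. Covering the ball requires a number of revelations bounded independently of $M$. Each newly revealed edge lies in a previously met copy with probability $O(1/M)$. If none does, the ball is acyclic. For large $M$, therefore, $\Phi$ is good with probability at least $23/24$.

Fix an edge $e=\{o,v\}$. The vertices within distance $J$ of $\{o,v\}$ span a subtree of $T$, which has an automorphism $\pi$ exchanging $o$ and $v$. Let $\pi$ act on the half-edges of this subtree and fix all other half-edges. Then $\Phi\circ\pi$ has the same law as $\Phi$. Call an end $\Phi(u,e')$ a *boundary end* if $u$ is at distance exactly $J$ from $\{o,v\}$ in $T$. The programs given by $\Phi$ and $\Phi\circ\pi$ differ only in constraints among boundary ends.

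We claim that, for good $\Phi$, no boundary end is within distance $t$ of the agent $\Phi(o,e)$. Suppose a simple communication path of length at most $t$ reaches a boundary end $\Phi(u,e')$. Each step of the path lies within a cable or within a junction. List these nodes of $Q$, preceded by $o$ and followed by $u$, and delete consecutive repetitions. The result is a walk of length at most $t+1$ in $Q$. It repeats no edge, because the communication path repeats no agent.

By acyclicity, this walk is the one that follows the path from $o$ to $u$ in $T$. The communication path therefore goes from one end to the other of at least $J$ wires, each time staying inside a cable. Each such passage takes at least $L$ steps: assign position $j$ to $x_{w,j}$ and position $j-\frac12$ to $F_j$, and note that a step changes position by at most one. Thus $t\ge JL$, a contradiction.

Let $Y_{u,e}(\Phi)$ be the intake that the algorithm outputs at $\Phi(u,e)$. We have $(\Phi\circ\pi)(v,e)=\Phi(o,e)$, and for good $\Phi$ this agent sees the same data in both programs. With the same random bits, $Y_{o,e}(\Phi)=Y_{v,e}(\Phi\circ\pi)$. Intakes lie in $[-\frac12,\frac12]$, so $\mathbb EY_{v,e}\ge\mathbb EY_{o,e}-\frac1{24}$.

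The expected loss on $e$ is thus at least $2\mathbb EY_{o,e}-\frac1{24}$. By the constraint at $o$, the expected losses on the three root edges sum to at least $7/8$. One of them is at least $1/4$. ∎

Fix one such edge in each copy of $T$, and call the wires assigned to these edges *marked*.

### *B. Minimax Rates*

**Theorem 6.2** (Convex costs). *There are absolute constants $c,C>0$ such that, for all $\Delta\ge4$, $0<\sigma\le1/4$ and $t\ge1$,*
$$c\min\Big\{1,\frac{\ln\Delta}{\sigma^2t}\Big\}\le\mathcal R(t)\le C\min\Big\{1,\frac{\ln\Delta}{\sigma^2t}\Big\}.$$
*The lower bound already holds for linear programs.*

*Proof.* The upper bound follows from (A1), Theorem 5.2 and Remark 5.3.

For the lower bound, take $H=\lfloor1/\sigma\rfloor$ and use the $D=b^H$ leaves as ports. Let the cost be the sum of all states $\zeta$, so that $f^*=0$. Choose the least $J$ with $N\ge8D$. Then $N\le17D$ and
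$$J\ge\log_2D\ge\frac{3\ln\Delta}{4\sigma}.$$
Set $L=\max\{\lceil1/\sigma\rceil,\lfloor t/J\rfloor+1\}$. The number of agents satisfies $n\le4MNL\le68MDL$.

A marked wire shares its cable with another marked wire with probability at most
$$\frac{(M-1)(D-1)}{MN-1}\le\frac DN\le\frac18.$$
Losses are at most $1$. By Lemma 6.1, the marked wires that do not share a cable with another one have expected total loss at least $M/8$.

For such a wire $w$, (15) forces all $D$ ports of $F_j$ to have state at least $\rho_*^{2H}\zeta_{w,j}$. The function $\psi(u)^{1/u}$ is decreasing, so $\rho_*^{2H}\ge(3/5)^8$. By (16), the cable of $w$ costs at least $cD\ell_w/\sigma$. These cables are distinct and all costs are nonnegative. Hence
$$\frac{\mathbb Ef(x)-f^*}n\ge\frac c{\sigma L}\ge c\min\Big\{1,\frac J{\sigma t}\Big\}.$$
Some realization of $\Phi$ attains at least this expectation. ∎

**Theorem 6.3** (Strongly convex costs). *For all $\Delta\ge4$, $0<\sigma\le1/4$ and $t\ge1$, with $\alpha$ as in (4),*
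$$c_*\,t^{-\alpha}\le\mathcal R_{\rm sc}(t)\le C_*\,t^{-\alpha}(2+\ln t)^3.$$
*The lower bound already holds for Euclidean projection onto a polytope.*

*Proof.* The upper bound is Theorem 5.4.

For the lower bound, use the stem as the only port. Take $J=1$, so that $N=9$, and set $L=\max\{\lceil1/\sigma\rceil,t+1\}$. Give each wire agent the cost $x^2/2$ and each tree agent the cost $(\zeta+\zeta^2)/2$. The program is then a Euclidean projection. The feasible point with $\zeta=0$ shows that $f^*\le9M(L+1)/8\le2ML$.

By (15), the $b^H$ deepest leaves of $F_j$ have state at least $\rho_*^{H+1}\zeta_{w,j}$. By (16), the cable of a marked wire $w$ costs at least
$$\frac{b^H\rho_*^{H+1}}{8\sigma}[\ell_w]^+\ge0.3\,(b\rho_*)^H\ell_w.$$
Choose the least $H$ with $(b\rho_*)^H\ge40L$. Lemma 6.1 gives $\mathbb Ef(x)\ge3ML$, and so $\mathbb Ef(x)-f^*\ge ML$. Finally,
$$n\le27MLb^H,\qquad b^H=\big((b\rho_*)^H\big)^\alpha\le(40bL)^\alpha\le C_*t^\alpha.$$
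Dividing by $n$ and selecting a realization of $\Phi$ completes the proof. ∎

*Remark* 6.4 (Connected networks). Both lower bounds hold for connected graphs. Join consecutive cables by paths of $t$ idle agents with $X_i=\{0\}$, attached at degree-one vertices of the trees $F_j$ that are not ports. No path of length $t$ crosses these connections, and $n$ grows by at most a constant factor. •

## VII. Conclusions

We have characterized the size-independent rates at which a network can solve separable convex programs with clique-supported inequalities, starting from an interior point and keeping exact feasibility. For $\Delta\ge4$ and $\sigma\le1/4$, the convex rate is determined up to absolute constants and the strongly convex exponent is determined exactly. That exponent balances the growth of neighborhoods against the speed at which the margin lets a correction fade. Open questions include the logarithmic gap in Theorem 6.3, and robustness to inexact local computations, asynchrony and noise.
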